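# The limits of oblivious algorithms for submodular linear programs on ordered sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a rooted forest, the greedy algorithm of Faigle and Kern selects the relevant constraints of a submodular linear program without looking at the submodular function. We examine how much of this survives on other orders. To every order on $n$ elements we assign an integer $\kappa$, which is 1 for rooted forests. At most $(2n)^\kappa$ ideals, chosen from the order and the weights alone, support an optimal dual solution of every submodular program with feasible dual. The exponent is best possible for each fixed $\kappa$. Conversely, on every order, computing the optimal value in $r$ rounds of oracle queries requires $\Omega(2^{\kappa/(4r)})$ queries in the worst case. A hereditary class of orders admits one-round algorithms with polynomially many queries exactly when it omits a member of each of three explicit families. In all other hereditary classes, algorithms with polynomially many queries need $\Omega(n/\log n)$ rounds.

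*Keywords:* Greedy algorithm; Submodular function; Ordered set; Oracle complexity; Adaptivity

## 1. Introduction

The greedy algorithm of Edmonds [5] and the NW-corner rule for Monge costs [10] are *oblivious*: they construct an optimal dual solution before a single value of the submodular function is known. Queyranne, Spieksma and Tardella [14] gave a common framework for the two. Faigle and Kern [6] formulated it for an arbitrary order, with one constraint on the maximal elements of each ideal in a given lattice. They proved the greedy algorithm optimal on rooted forests and showed that it can fail on an order with five elements. The analysis of greedy algorithms for general submodular functions on other orders was left as an open problem.

Later work has kept the algorithm and changed the hypothesis on the function. Faigle and Kern [7] treat weakly increasing submodular functions (see also Fujishige [8]). Krüger [12] characterizes the functions for which the algorithm is optimal (see also Ando [1]), and Kashiwabara and Okamoto [11] extend this characterization to convex geometries.

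Here we keep ordinary submodularity and allow any algorithm. In place of a single chain of ideals, it may prepare a longer list and solve the program restricted to that list. It may also revise the list a few times after seeing function values. We ask on which orders such an algorithm can be efficient.

The answer is governed by a parameter $\kappa(P)$, the *branching index*, which is introduced in Section 2. In Section 3 we derive $2n$ ideals from the order and the weights. Whenever the dual program is feasible, it has an optimal solution that uses only unions of at most $\kappa(P)$ of them. For rooted forests, the proof returns the greedy chain.

Section 4 contains the lower bounds. On every order, a randomized algorithm that finds the optimal value in $r$ rounds needs at least $2^{\kappa(P)/(4r)}/15$ queries in the worst case. For every fixed $k$ there are orders of index $k$ on which a single round needs $\Omega(n^k)$ queries. Lower bounds on rounds are known for submodular function minimization [2–4], and we use the construction of Chakrabarty, Graur, Jiang and Sidford [4]. What is new is that *every* order of large index contains such a minimization problem, although rooted forests do not.

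Section 5 classifies hereditary classes. There are exactly three obstructions to a bounded index: stars, forks with isolated elements, and combs. Each forces nearly linearly many rounds on algorithms with polynomially many queries. If the lattice of constraints is also accessible only through the oracle, each forces exponentially many queries however many rounds are allowed.

## 2. The model and the branching index

Let $P=(E,\le)$ be an order with $n=|E|\ge1$. We write ${\downarrow}S$ for the ideal generated by $S\subseteq E$, $A^+$ for the set of maximal elements of an ideal $A$, and $\chi(S)$ for the incidence vector of $S$. A statement in square brackets has value 1 if it is true and 0 otherwise.

Let $\mathcal A$ be a family of ideals that contains $\emptyset$ and is closed under union and intersection. Let $f:\mathcal A\to\mathbb R$ satisfy $f(\emptyset)=0$ and be *submodular*, i.e.,
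$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\quad\text{for all }A,B\in\mathcal A .$$
For a weighting $c\in\mathbb R_+^E$, the programs of [6] are
$$\max\Big\{\,c^Tx \;\Big|\; \sum_{e\in A^+}x_e\le f(A)\text{ for all }A\in\mathcal A\Big\} \tag{1}$$
and its dual
$$\min\Big\{\sum_{A\in\mathcal A}f(A)y_A \;\Big|\; \sum_{A\in\mathcal A}y_A\,\chi(A^+)=c,\ \ y\ge0\Big\}. \tag{2}$$
We always put $y_\emptyset=0$, so the feasible region of (2) is bounded. In [6] it is also assumed that each element is maximal in some member of $\mathcal A$. Our upper bounds do not need this, and all instances in our lower bounds satisfy it.

An algorithm is given $P$ and $c$. A *query* names an ideal $B$, and the answer is $f(B)$ or the information that $B\notin\mathcal A$. Queries are made in *rounds* and may depend only on the answers from earlier rounds. In the lower bounds the algorithm may be randomized and has unlimited computing time. It must return the optimal value of (2) with probability at least $2/3$, and we count its total number of queries in the worst case.

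We say that two ideals $A,B$ *clash* if some element of $(A\cap B)^+$ lies in neither $A^+$ nor $B^+$. Such an element has at least two upper neighbors, so there are no clashes in a rooted forest. The following is the argument of [6, Lemma 3.2].

**Lemma 2.1.** *If the ideals $A$ and $B$ do not clash, then*
$$\chi(A^+)+\chi(B^+)=\chi((A\cup B)^+)+\chi((A\cap B)^+).$$

**Proof.** An element of $A\setminus B$ is maximal in $A\cup B$ exactly when it is maximal in $A$, and symmetrically for $B\setminus A$. An element of $A\cap B$ is maximal in $A\cup B$ exactly when it is maximal in both ideals. In the absence of a clash, it is maximal in $A\cap B$ exactly when it is maximal in at least one of them. □

An element $e\in A^+$ is *loose* in $A$ if some ideal of $P$ clashes with $A$ and does not contain $e$. The other elements of $A^+$ are *firm*.

Starting at $e\in E$, move upwards as long as the current element has exactly one upper neighbor. The elements visited, including the first and the last, form the *stem* $\operatorname{st}(e)$. The elements strictly above the last one form the *canopy* $C(e)$. Thus every element above $e$ lies in $\operatorname{st}(e)$ or in $C(e)$, and all elements of a stem have the same canopy. A canopy is either empty or a filter with at least two minimal elements.

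If $u'$ is the only upper neighbor of $u$, then $[u\in B]=[u\in B^+]+[u'\in B]$ for every ideal $B$. Summing along the stem gives
$$[e\in B]=|\operatorname{st}(e)\cap B^+|+[B\cap C(e)\ne\emptyset]. \tag{3}$$

For an ideal $A$, let $\kappa(A)$ be the number of its loose elements plus the number of distinct canopies of its firm elements. The *branching index* of $P$ is
$$\kappa(P)=\max\{\kappa(A)\mid A\text{ an ideal of }P\}.$$
It is at most the width of $P$. In a rooted forest no element is loose and every canopy is empty, so the index is 1.

**Example 2.1.** Take two arbitrary rooted trees with roots $b$ and $z$, and add a new element below $b$ and $z$. If two ideals clash, then one contains $b$ but not $z$, and the other contains $z$ but not $b$. Each of them has one loose element, and its firm elements have empty canopy. Since there are only two canopies altogether, the index is 2, whatever the width.

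## 3. Greedy lists

Given $c$, put
$$\bar c(e)=\sum_{u\in\operatorname{st}(e)}c_u .$$
Fix a linear ordering $\preceq$ of $E$ that is *compatible* with $c$, meaning that $e\preceq u$ implies $\bar c(e)\le\bar c(u)$. Let
$$G(e)={\downarrow}\{u\in E\mid C(u)=C(e),\ u\succeq e\}.$$
If $P$ is a rooted forest, the ideals $G(e)$ form a chain. Up to the treatment of ties, it is the chain produced by the greedy algorithm of [6] on the family of all ideals.

The *greedy list* $\mathcal L_k$ consists of the nonempty unions of at most $k$ of the $2n$ ideals ${\downarrow}e$ and $G(e)$, $e\in E$. It has at most $(2n)^k$ members and depends on neither $f$ nor $\mathcal A$.

**Theorem 3.1.** *Let $k\ge\kappa(P)$. If (2) is feasible, then it has an optimal solution with support in $\mathcal L_k$.*

**Proof.** Among the optimal solutions choose $y$ to maximize $\sum_A y_A|A|^2$. Any two incomparable ideals $A,B$ in its support clash. Otherwise we could move the weight $\min(y_A,y_B)$ from $A$ and $B$ to $A\cup B$ and $A\cap B$. This would preserve feasibility by Lemma 2.1, preserve optimality by submodularity, and increase the chosen sum.

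Put $\mu(e)=\sum_{B\ni e}y_B$. By (3),
$$\mu(e)=\bar c(e)+\sum_{B\cap C(e)\ne\emptyset}y_B. \tag{4}$$
Fix $A$ in the support of $y$ and let $t=\sum_{B\not\subseteq A}y_B$. Then $\mu(u)\le t$ for every $u\notin A$.

Let $e\in A^+$ be firm. An ideal $B\not\subseteq A$ in the support either contains $A$ or clashes with $A$, and in both cases $e\in B$. Hence $\mu(e)\ge t+y_A>t$. If $C(u)=C(e)$ and $u\succeq e$, then (4) yields $\mu(u)\ge\mu(e)>t$, and so $u\in A$. Therefore $G(e)\subseteq A$.

For each canopy occurring among the firm elements, take $G(e)$ for the $\preceq$-smallest firm element $e$ with that canopy. For each loose element $e$, take ${\downarrow}e$. These $\kappa(A)$ ideals lie in $A$ and together contain $A^+$, so their union is $A$. □

Tardos [15] showed that linear programs with a $(0,1)$ constraint matrix can be solved in strongly polynomial time. Applying this to (2) restricted to $\mathcal L_k\cap\mathcal A$, we obtain the following.

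**Corollary 3.1.** *Fix $k$. On orders of index at most $k$, one round of at most $(2n)^k$ queries and a strongly polynomial computation suffice to solve (2) or to find that it is infeasible.*

The primal half of the greedy algorithm has an analogue as well.

**Theorem 3.2.** *Let $k\ge\kappa(P)$, let (2) be feasible, and let the numbers $\bar c(e)$ be distinct. If $x$ is optimal for (1) restricted to the constraints in $\mathcal L_k\cap\mathcal A$, then $x$ is feasible, and hence optimal, for (1).*

**Proof.** Write $\operatorname{val}(c)$ for the optimal value of (2). By Theorem 3.1, $c^Tx=\operatorname{val}(c)$. Let $A\in\mathcal A$ and $c'=c+\delta\chi(A^+)$, where $\delta>0$ is so small that $\preceq$ is compatible with $c'$. Then (2) is feasible for $c'$, and Theorem 3.1 applies with the same list. By weak duality for the restricted programs,
$$c^Tx+\delta\sum_{e\in A^+}x_e\le\operatorname{val}(c')\le\operatorname{val}(c)+\delta f(A).$$
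So $x$ satisfies the constraint for $A$. □

If $\mathcal A$ contains all ideals, ties can be removed by the usual lexicographic perturbation $c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$, because distinct elements have distinct stems.

## 4. Lower bounds

Throughout this section $\mathcal A$ is the family of all ideals, and the algorithm knows this. Our aim is to embed the minimization of a submodular function on about $\kappa(P)/4$ elements into (2).

We start with a variant of the building block of [4]. Let $R,Z,D$ be disjoint subsets of $E$, and let $h:2^D\to[0,1]$ be submodular. For $B\subseteq E$, put $\alpha=[R\subseteq B]$, $\beta=[B\cap Z\ne\emptyset]$ and $Y=B\cap D$. The *switch function* of $(R,Z,D,h)$ is
$$F(B)=\alpha(1-\beta)h(Y)+(1-\alpha)(1+|Y|)+\beta(1+|D\setminus Y|). \tag{5}$$
It equals $h(Y)$ if $(\alpha,\beta)=(1,0)$. Otherwise it lies between 1 and $|D|+2$, and it equals $|D|+2$ if $(\alpha,\beta)=(0,1)$. In particular, $\min F=\min h$.

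**Lemma 4.1.** *The switch function is submodular.*

**Proof.** Regard the right-hand side of (5) as a function $\Phi(\alpha,\beta,Y)$ on $\{0,1\}^2\times2^D$. Let $\Delta_d$ denote the difference operator for $d\in D$. The mixed second differences of $\Phi$ in the pairs $(\alpha,\beta)$, $(\alpha,d)$, $(\beta,d)$ and $(d,d')$ are
$$-h,\qquad(1-\beta)\Delta_dh-1,\qquad-\alpha\Delta_dh-1,\qquad\alpha(1-\beta)\Delta_d\Delta_{d'}h .$$
None is positive, so $\Phi$ is submodular. Since $h\le1$, it is also nonincreasing in $\alpha$ and nondecreasing in $\beta$.

Now consider the triples $(\alpha,\beta,Y)$ of two sets $B,B'$. The triple of $B\cup B'$ is their join, except that $\alpha$ may be larger. The triple of $B\cap B'$ is their meet, except that $\beta$ may be smaller. Neither deviation increases $\Phi$. □

We write $F^\circ$ for $F$ with its value at $\emptyset$ lowered to 0. This function is still submodular, because $\emptyset$ enters a nontrivial submodular inequality only as an intersection.

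Call $D\subseteq E$ a *test set* if there is a weighting $c$ with the following property. To each submodular $h:2^D\to[0,1]$ and each $\tau\in[0,1]$ one can assign a submodular $f$ with $f(\emptyset)=0$ such that

- $f(B)$ is determined by $B$, $\tau$ and $h(B\cap D)$;
- the optimal value of (2), together with $\tau$, determines whether $\min h<\tau$.

The empty set is trivially a test set. The next lemma is the layering argument of [4], in the form that we need.

**Lemma 4.2.** *If $P$ has a test set of size $m$, then every $r$-round algorithm needs at least $2^{\lfloor m/r\rfloor}/3$ queries for the corresponding weighting.*

**Proof.** Take disjoint subsets $L_1,\dots,L_r$ of the test set, each of size $s=\lfloor m/r\rfloor$. Choose $R_i\subseteq L_i$ and $\theta\in\{0,1\}$ independently and uniformly at random. Let $h_{r+1}$ be the constant $\theta$. For $i=r,\dots,1$, let $h_i$ be the switch function of
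$$(R_i,\ L_i\setminus R_i,\ L_{i+1}\cup\dots\cup L_r,\ h_{i+1}),$$
divided by $m+2$. Then $h=h_1$ is submodular with values in $[0,1]$, and $\min h=\theta\tau$ for $\tau=(m+2)^{-r}$. So the optimal value reveals $\theta$. If $B\cap L_j\ne R_j$, then $f(B)$ depends only on $B$ and $R_1,\dots,R_j$.

Consider an algorithm with at most $q$ queries, and fix its random choices. Call a query $B$ in round $j$ a *hit* if $B\cap L_j=R_j$. By induction on $j$, the sets $R_1,\dots,R_{j-1}$ determine whether a hit occurs before round $j$ and, if none does, determine the queries of round $j$. Each of these is then a hit with conditional probability $2^{-s}$. So a hit occurs with probability at most $q2^{-s}$.

Without a hit, the run does not depend on $\theta$. The success probability is therefore at most $\frac12+\frac12q2^{-s}$, which gives $q\ge2^s/3$. □

We now exhibit three sources of test sets. In the first, (2) becomes the problem of evaluating a Dilworth truncation (cf. [13]).

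**Lemma 4.3.** *Let $D\cup\{b\}$, with $b\notin D$, be an antichain lying strictly above an element $v$. Then $D$ is a test set.*

**Proof.** Let $c=\chi(D\cup\{b\})$, let $F$ be the switch function of $(\{b\},\emptyset,D,h)$, and put
$$f(B)=F^\circ(B)+2[b\in B]-2[v\in B].$$
An ideal $B$ in the support of a feasible solution satisfies $\emptyset\ne B^+\subseteq D\cup\{b\}$. Its cost is $h(B\cap D)$ if $b\in B$, and $|B\cap D|-1\ge0$ otherwise. The ideals containing $b$ have total weight 1, so the optimal value is at least $\min h$. If $Y$ minimizes $h$, then unit weights on ${\downarrow}(Y\cup\{b\})$ and on the ideals ${\downarrow}d$, $d\in D\setminus Y$, attain this bound. □

Two elements are *linked* if they are incomparable and have a common lower bound.

**Lemma 4.4.** *Let $R$ and $D$ be disjoint sets whose union is an antichain, and let $Z$ be a nonempty antichain disjoint from ${\downarrow}(R\cup D)$. Assume that*

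(a) *each $z\in Z$ is linked to some $b\in R$;*

(b) *each linked pair $(z,b)\in Z\times R$ has a common lower bound that is below no other element of $R\cup D$;*

(c) *no element of $D$ is below all elements of $Z$;*

(d) *if $|Z|\ge2$, then $Z$ has a common lower bound outside ${\downarrow}(R\cup D)$.*

*Then $D$ is a test set.*

**Proof.** Let $V$ consist of one lower bound as in (b) for each linked pair and, if $|Z|\ge 2$, one as in (d). Then $V$ is disjoint from $W=R\cup D\cup Z$. For $z\in Z$, let $R_z$ be the set of elements of $R$ that are incomparable with $z$ but not linked to it. Put
$$c_u=1\quad(u\in D\cup Z),\qquad c_b=1+|\{z\in Z\mid b\in R_z\}|\quad(b\in R),$$
and $c_u=0$ outside $W$. Let $F$ be the switch function of $(R,Z,D,h)$, and put
$$N=|Z|(|D|+2),\qquad\Gamma=\sum_{v\in V}\sum_{u>v}c_u,\qquad f(B)=F^\circ(B)-(N+1)|B\cap V|.$$
We claim that the optimal value of (2) is
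$$N+\min h-(N+1)\Gamma. \tag{6}$$

Let $y$ be feasible. Every ideal $B$ in its support has $B^+\subseteq W$. Call $B$ *good* if no $v\in V$ is below two elements of $B^+$, and let $\varepsilon$ be the total weight of the ideals that are not good. Counting the pairs $v<u$ with $v\in V$ and $u\in B^+$ gives
$$\sum_By_B|B\cap V|\le\Gamma-\varepsilon,$$
with equality if $\varepsilon=0$.

The elements of $Z$ are maximal in $W$, so $B\cap Z=B^+\cap Z$. By (d), a good ideal contains at most one of them. Suppose that the good ideal $B$ contains $z\in Z$. An element $b\in R$ linked to $z$ is not in $B^+$, since $B$ is good, and it is not below an element of $B^+\subseteq R\cup D\cup\{z\}$. So $b\notin B$. It follows that $B^+\cap R\subseteq R_z$ and, by (a), that $F(B)=|D|+2$.

For each $z$, the good ideals containing $z$ have total weight between $1-\varepsilon$ and 1. The equation of (2) for any one $b\in R$ now shows that the good ideals disjoint from $Z$ have total weight at least $1-\varepsilon$. Since $F\ge\min h\ge0$, the cost of $y$ is at least
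$$(1-\varepsilon)(N+\min h)-(N+1)(\Gamma-\varepsilon).$$
As $\min h\le1$, this is at least (6).

For the converse, let $Y$ minimize $h$. By (c), we can partition $D\setminus Y$ into sets $D_z$, $z\in Z$, such that the elements of $D_z$ are incomparable with $z$. Give unit weight to the ideals generated by the antichains
$$R\cup Y\qquad\text{and}\qquad\{z\}\cup R_z\cup D_z\quad(z\in Z).$$
This solution is feasible. Each $v\in V$ is below no element of $D$ and at most one element of $R$, and it cannot be below both $z$ and an element of $R_z$. So all these ideals are good, and the cost equals (6). □

The third source rests on a linear independence property of canopies.

**Lemma 4.5.** *Let $S$ be an antichain whose elements have distinct nonempty canopies.*

(a) *There is a weighting $c$ for which (2) has a feasible solution supported on ideals containing $S$ and, for each $\emptyset\ne X\subsetneq S$, a feasible solution whose support consists of ${\downarrow}X$ and of ideals containing $S$.*

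(b) *For any distinct $b,z\in S$, the set $D=S\setminus\{b,z\}$ is a test set.*

**Proof.** Let $Q$ be the set of elements strictly above some member of $S$, and let $\mathcal J$ be the family of ideals of the suborder $Q$. For $J\in\mathcal J$, put $B_J={\downarrow}(S\cup J)$. Then $B_J\cap Q=J$ and $B_J^+\subseteq S\cup Q$. We first show that the vectors $\chi(B_J^+)$ span $\mathbb R^{S\cup Q}$.

For a filter $U$ of $Q$, define $\psi_U(J)=[J\cap U\ne\emptyset]=1-[J\subseteq Q\setminus U]$. The inclusion matrix of $\mathcal J$ is triangular with unit diagonal when $\mathcal J$ is sorted by size. Hence the constant function 1 and the functions $\psi_U$, $U\ne\emptyset$, are linearly independent. Let ${\uparrow}u$ be the principal filter of $u$. By (3),
$$|\operatorname{st}(u)\cap B_J^+|=\begin{cases}\psi_{{\uparrow}u}(J)-\psi_{C(u)}(J),&u\in Q,\\ 1-\psi_{C(u)}(J),&u\in S.\end{cases}$$
Consider a vanishing linear combination of these functions of $J$. No canopy is a principal filter, so the coefficients for $u\in Q$ are zero. The canopies of the elements of $S$ are distinct and nonempty, so the remaining coefficients are zero too.

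These $|S\cup Q|$ independent functions are sums of the functions $J\mapsto[w\in B_J^+]$, $w\in S\cup Q$. Thus the matrix with rows $\chi(B_J^+)$ has rank $|S\cup Q|$, as claimed.

Put $c=\sum_J\chi(B_J^+)$. Unit weights on the ideals $B_J$ are feasible. Given $X$, write $\chi(X)=\sum_J\delta_J\chi(B_J^+)$. For small $\varepsilon>0$, the weights $1-\varepsilon\delta_J$ on $B_J$ and $\varepsilon$ on ${\downarrow}X$ are feasible as well. This proves (a).

For (b), let $F$ be the switch function of $(\{b\},\{z\},D,h)$ and put
$$f(B)=F(B)-\tau-(1-\tau)\big([b\notin B]+[z\in B]\big).$$
This function is submodular. For $(\alpha,\beta)=(1,0),(0,0),(1,1),(0,1)$, its values are
$$h(B\cap D)-\tau,\qquad|B\cap D|,\qquad|D\setminus B|,\qquad|D|+\tau,$$
respectively. In particular, $f$ vanishes on $\emptyset$ and on all ideals containing $S$. If $\min h\ge\tau$, then $f\ge0$ and the optimal value is 0. If $h(Y)<\tau$, then (a) with $X=Y\cup\{b\}$ gives a solution of negative cost. □

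Together, the three constructions account for the whole branching index.

**Theorem 4.1.** *For every order $P$ there is a weighting $c$ such that, for every $r\ge1$, each $r$-round algorithm for the optimal value of (2) needs at least*
$$\tfrac1{15}\,2^{\kappa(P)/(4r)}$$
*queries. This holds for randomized algorithms and with $\mathcal A$ the family of all ideals.*

**Proof.** Let $m$ be the largest size of a test set. We show that $\kappa(A)\le4m+5$ for every ideal $A$. Then $\lfloor m/r\rfloor\ge\kappa(P)/(4r)-9/4$, and the theorem follows from Lemma 4.2 because $3\cdot2^{9/4}<15$. Put $S=A^+$.

Suppose first that $S$ contains a linked pair $b,z$ with common lower bound $v$. By Lemma 4.3, at most $m+1$ elements of $S$ are above $v$. The others form a test set by Lemma 4.4 with $R=\{b\}$ and $Z=\{z\}$. So $\kappa(A)\le|S|\le2m+1$.

Assume from now on that $S$ contains no linked pair. Then condition (b) of Lemma 4.4 holds whenever $R\cup D\subseteq S$. Call $z$ an *outsider* if $z\notin A$ and $z$ is linked to a member of $S$. Say that $z$ *misses* $e\in S$ if $e\not\le z$.

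Every loose element $e$ is missed by an outsider. Indeed, let $B$ clash with $A$, with $e\notin B$, and let $v\in(A\cap B)^+$ lie outside $A^+\cup B^+$. Choose $b\in S$ and $z\in B$ strictly above $v$. The maximality of $v$ implies $b\notin B$ and $z\notin A$. So $b$ and $z$ are linked, and $z$ misses $e$.

An outsider $z$ misses at most $m+1$ elements. To see this, apply Lemma 4.4 with $Z=\{z\}$, with $R=\{b\}$ for some $b\in S$ linked to $z$, and with $D$ the set of the other missed elements.

Choose an inclusion-minimal set $Z_0$ of outsiders such that each loose element is missed by one of them. If $|Z_0|\le1$, there are at most $m+1$ loose elements. Otherwise, for each $z\in Z_0$ there is an element $e_z\in S$ that is missed by $z$ and lies below all other members of $Z_0$. It follows that $Z_0$ is an antichain.

In the latter case fix $z_0\in Z_0$ and put $Z=Z_0\setminus\{z_0\}$. Since $e_{z_0}$ is below all of $Z$, Lemma 4.3 gives $|Z|\le m+1$. Form $R$ by choosing, for each $z\in Z$, one member of $S$ linked to it. Let $D$ be the set of elements of $S\setminus R$ missed by some $z\in Z$. The element $e_{z_0}$ lies in $S\setminus(R\cup D)$, so it serves for condition (d), and Lemma 4.4 gives $|D|\le m$. Every loose element is missed by $z_0$ or lies in $R\cup D$. So there are at most $3m+2$ loose elements.

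Finally, by Lemma 4.5 the elements of $S$ have at most $m+2$ distinct nonempty canopies. Allowing for the empty one, $\kappa(A)\le(3m+2)+(m+3)=4m+5$. □

A list as in Theorem 3.1 yields a one-round algorithm. So on no order can the list be shortened below $2^{\kappa(P)/4}/15$ for all weightings. On some orders the exponent of $n$ is exactly $\kappa(P)$.

**Proposition 4.1.** *For all $k,t\ge1$ there is an order of index $k$ with $n=kt+2$ elements, and a weighting, for which every one-round algorithm needs at least $t^k/(3\cdot2^{k-1})$ queries.*

**Proof.** Take pairwise unrelated chains $T_1,\dots,T_k$ with $t$ elements each. Add elements $v$ and $z$, with $v$ below $z$ and below $T_1$. Let $b$ be the least element of $T_1$.

An ideal with $k+1$ maximal elements contains $b$ and $z$. It clashes with no ideal, and its maximal elements have empty canopy. So the index is at most $k$. The ideal $E\setminus\{z\}$ clashes with $\{v,z\}$ and has $k$ loose elements, so the index is $k$.

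Let $c$ be 1 on $T_1$ and 2 on the other chains, with $c_z=t$ and $c_v=0$. Consider the ideals $A$ generated by one element of each $T_j$, say the $i_j$-th from below, where
$$i_1\le2i_j\le t+i_1\qquad(j=2,\dots,k).$$
There are at least $t(t/2)^{k-1}$ of them. For each such $A$ we give two functions that differ only at $A$ and have different optimal values. A one-round algorithm must then query each $A$ with probability at least $1/3$, which proves the bound.

Put $D=E\setminus\{v,b,z\}$. For $\theta\in\{0,1\}$, let $h_\theta$ be half the switch function of $(A\cap D,D\setminus A,\emptyset,\theta)$, regarded as a function on $2^D$. It equals $\theta/2$ at $A\cap D$, $1/2$ at the other sets comparable with $A\cap D$, and 1 elsewhere. Let $F_\theta$ be the switch function of $(\{b\},\{z\},D,h_\theta)$, and put
$$f_\theta(B)=F_\theta^\circ(B)-K[v\in B],\qquad K=|D|+3 .$$
Among ideals, $f_0$ and $f_1$ differ only at $A$.

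In a feasible solution, the ideals containing $b$ have total weight $t$, and so do those containing $z$. If those containing both have weight $\varepsilon$, the cost under $f_1$ is at least
$$(t-\varepsilon)\big(|D|+\tfrac52\big)-K(2t-\varepsilon)\ \ge\ \gamma:=t\big(|D|+\tfrac52\big)-2tK .$$

For $j\ge2$, list the elements of $T_j$ in increasing order, each twice. Select $t$ of the $2t$ positions so that the $i_1$-th selected position is $2i_j$. For $l=1,\dots,t$, combine the $l$-th element of $T_1$ with the $l$-th selected entry of each list. This gives a chain of $t$ ideals that includes $A$. Combine the unselected entries in the same way into $t$ antichains, each completed by $z$. Unit weights on these $2t$ ideals, counted with multiplicity, are feasible and cost $\gamma-\frac12$ under $f_0$. □

## 5. Hereditary classes

A class of finite orders is *hereditary* if it is closed under isomorphism and under taking induced suborders. We consider three families of orders. In each, the listed relations are the only ones.

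- The *star* $\mathrm{St}_s$ has one element below $s$ others.
- The *padded fork* $\mathrm{Fo}_s$ has the relations $v<b$ and $v<z$, and $s$ isolated elements.
- The *comb* $\mathrm{Co}_s$ has *teeth* $e_1,\dots,e_s$, a chain $a_1<\dots<a_s$ and an element $z$. Every tooth is below $z$, and $e_i<a_j$ for $i\le j$.

**Lemma 5.1.** *For every $s\ge2$, the branching index is bounded on the orders that contain none of $\mathrm{St}_s$, $\mathrm{Fo}_s$, $\mathrm{Co}_s$ as an induced suborder.*

**Proof.** If an antichain contains a linked pair with common lower bound $v$, then fewer than $s$ of its elements are above $v$ and fewer than $s$ are incomparable with $v$. Hence
$$\text{an antichain containing a linked pair has fewer than }2s\text{ elements.} \tag{7}$$
So it suffices to bound $\kappa(A)$ when $S=A^+$ contains no linked pair.

Take $Z_0$ as in the proof of Theorem 4.1. An outsider forms an antichain with the elements it misses, so by (7) it misses fewer than $2s$ elements. If $|Z_0|\ge2$, then $Z_0$ with one element removed is an antichain with a common strict lower bound, so $|Z_0|\le s$. Thus there are at most $2s^2$ loose elements.

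It remains to bound the number of distinct nonempty canopies on $S$. Each has between 2 and $s-1$ minimal elements. Put $N=2s+1$. If there are sufficiently many canopies, Ramsey's theorem gives $e_1,\dots,e_N\in S$ with distinct canopies and the following properties. Each $C(e_i)$ has the same number $p\ge2$ of minimal elements $t_i^1,\dots,t_i^p$. Moreover, the relation ($<$, $>$, $=$ or incomparable) between a given entry of $(e_i,t_i^1,\dots,t_i^p)$ and a given entry of $(e_j,t_j^1,\dots,t_j^p)$ is the same for all $i<j$.

Call each sequence $(t_1^l,\dots,t_N^l)$ a *track*. A track $(t_i)$ is constant, strictly increasing, strictly decreasing, or an antichain of $N$ elements. We make two observations.

(i) *If the track is an antichain of $N$ elements, then $t_i$ is above no $e_j$ with $j\ne i$.* Otherwise $e_1$ or $e_N$ would be below the whole track, giving a star.

(ii) *If the track is strictly increasing, then $t_i$ is above no $e_j$ with $j>i$.* Otherwise $t_1$ would be above $e_2$ and $e_3$. Being strictly below $t_2$ and $t_3$, it lies in neither $C(e_2)$ nor $C(e_3)$. So it lies in both stems, and $C(e_2)=C(t_1)=C(e_3)$, a contradiction. The symmetric statement holds for strictly decreasing tracks.

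Since the canopies are distinct, some track $(a_i)$ is not constant. Let $(b_i)$ be another track. The elements $a_i$ and $b_i$ are linked, and no $e_j$ is above either of them. So by (7), for each $i$, fewer than $2s$ of the $e_j$ are below neither $a_i$ nor $b_i$.

Suppose that $(a_i)$ is an antichain. By (i), $b_1$ is then above some $e_j$ with $j>1$, and $b_N$ is above some $e_j$ with $j<N$. By (i) and (ii), the track $(b_i)$ is constant. But then $\{b_1,a_1,\dots,a_N\}$ violates (7).

So $(a_i)$ is strictly monotone, and after reversing the indices if necessary it is increasing. By (ii), $e_i<a_j$ holds exactly for $i\le j$. Hence $b_1$ is above some $e_j$ with $j>1$, and therefore above all $e_j$. By (i) and (ii), the track $(b_i)$ is constant or decreasing.

Now $a_i\le b_1$ would give $a_1\le b_1$, and $b_1\le a_i$ would give $b_i\le a_i$. Both are impossible, so $b_1$ is incomparable with every $a_i$. The elements $e_i$, $a_i$ and $b_1$ thus induce a comb with $N$ teeth, a contradiction. □

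**Theorem 5.1.** *Let $\mathcal C$ be a hereditary class of orders.*

*If $\mathcal C$ omits some star, some padded fork and some comb, then on $\mathcal C$ the program (2) can be solved, or found infeasible, in strongly polynomial time with one round of queries. No prior knowledge of $\mathcal A$ is needed.*

*Otherwise, let $n\ge7$ and $m=\lfloor(n-5)/2\rfloor$. Then $\mathcal C$ contains an order with at most $n$ elements on which computing the optimal value requires*

(a) *at least $2^{\lfloor m/r\rfloor}/3$ queries in $r$ rounds, even if $\mathcal A$ is known to contain all ideals;*

(b) *at least $2^m/3$ queries in any number of rounds, if $\mathcal A$ is accessible only through queries.*

*In particular, algorithms with polynomially many queries need $\Omega(n/\log n)$ rounds in the setting of* (a).

**Proof.** The first assertion follows from Lemma 5.1 and Corollary 3.1. In the remaining case $\mathcal C$ contains one of the three families entirely. So it contains $\mathrm{St}_{m+2}$, $\mathrm{Fo}_m$ or $\mathrm{Co}_{m+2}$, each of which has at most $n$ elements.

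These orders have test sets of size at least $m$ by Lemmas 4.3, 4.4 and 4.5, respectively. For the comb, note that the teeth have the distinct canopies $C(e_i)=\{z,a_i,\dots,a_{m+2}\}$. Now (a) follows from Lemma 4.2.

For (b), we give a basic instance with optimal value 0 and at least $2^m$ variants with the same weighting and negative optimal value. Each query will distinguish the basic instance from at most one variant. On the basic instance, the algorithm must make a distinguishing query for each variant with probability at least $1/3$, and the bound follows.

For the star and the padded fork, write $E=\{v,b,z\}\cup D$ with $v<b$, $v<z$ and $|D|=m$. Let $c=\chi(E\setminus\{v\})$. The basic instance has
$$\mathcal A=\{\emptyset,\{v\},E\},\qquad f(\{v\})=-2,\qquad f(E)=0 .$$
For $Y\subseteq D$, the variant adds the ideals $\{v,b\}\cup Y$ and $\{v,z\}\cup(D\setminus Y)$, each with value $-1$. The enlarged family is a lattice, $f$ is submodular on it, and the optimal value is $-2$.

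For the comb, let $S$ be the set of teeth and take $c$ from Lemma 4.5(a). The basic instance consists of $\emptyset$ and the ideals containing $S$, with $f=0$. For $\emptyset\ne X\subsetneq S$, the variant adds the ideal $X$ with $f(X)=-1$. Since $X$ is comparable with all other members, we again have a submodular function on a lattice. The optimal value is negative by Lemma 4.5(a). □

None of the three families can be dropped. Stars contain neither $\mathrm{Fo}_1$ nor $\mathrm{Co}_2$, padded forks contain neither $\mathrm{St}_3$ nor $\mathrm{Co}_2$, and combs contain neither $\mathrm{St}_3$ nor $\mathrm{Fo}_1$.

The restriction on rounds in (a) cannot be dropped either. The ideals of a padded fork or a comb split into two lattices without clashes, according to whether they contain $z$. For a star, take $\{\emptyset,\{v\}\}$ and, for each maximal element, the ideals containing it. On each such lattice the left-hand side of (1) is modular in the ideal, by Lemma 2.1. So when $\mathcal A$ contains all ideals, separation for (1) reduces to submodular minimization, and the ellipsoid method [9] solves (1) in polynomial time for rational data. The padded fork is closely related to the convex envelope of the minimum of two submodular functions, which Wu, He and Tawarmalani [16] compute by polymatroid intersection.

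For an individual order, Theorems 3.1 and 4.1 place the one-round query complexity between $2^{\kappa(P)/4}/15$ and $(2n)^{\kappa(P)}$. We do not know an order-theoretic quantity that determines it up to a fixed polynomial.

## References

[1] K. Ando, "K-submodular functions and convexity of their Lovász extension," *Discrete Applied Mathematics* 122 (2002) 1–12.

[2] E. Balkanski and Y. Singer, "A lower bound for parallel submodular minimization," in: *Proceedings of the 52nd ACM Symposium on Theory of Computing* (2020).

[3] D. Chakrabarty, Y. Chen and S. Khanna, "A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection," arXiv:2111.07474 (2021).

[4] D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, "Improved lower bounds for submodular function minimization," in: *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022); arXiv:2207.04342.

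[5] J. Edmonds, "Submodular functions, matroids and certain polyhedra," in: R. Guy et al., eds., *Combinatorial Structures and their Applications* (Gordon and Breach, New York, 1970) pp. 69–87.

[6] U. Faigle and W. Kern, "Submodular linear programs on forests," *Mathematical Programming* 72 (1996) 195–206.

[7] U. Faigle and W. Kern, "On the core of ordered submodular cost games," *Mathematical Programming* 87 (2000) 483–499.

[8] S. Fujishige, "A note on Faigle and Kern's dual greedy polyhedra," *Mathematical Programming* 88 (2000) 217–220.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[10] A.J. Hoffman, "On simple linear programming problems," in: V. Klee, ed., *Convexity* (American Mathematical Society, Providence, RI, 1963) pp. 317–327.

[11] K. Kashiwabara and Y. Okamoto, "A greedy algorithm for convex geometries," *Discrete Applied Mathematics* 131 (2003) 449–465.

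[12] U. Krüger, "Structural aspects of ordered polymatroids," *Discrete Applied Mathematics* 99 (2000) 125–148.

[13] L. Lovász, "Submodular functions and convexity," in: A. Bachem, M. Grötschel and B. Korte, eds., *Mathematical Programming: The State of the Art* (Springer, Berlin, 1983) pp. 235–257.

[14] M. Queyranne, F. Spieksma and F. Tardella, "A general class of greedily solvable linear programs," *Mathematics of Operations Research* 23 (1998) 892–908.

[15] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[16] Z. Wu, T. He and M. Tawarmalani, "Disjunctive submodular functions: envelopes and applications to inventory and 0-1 quadratic optimization," arXiv:2609.30712 (2026).
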